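\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{float}
\MakeRobust{\Call}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\rr}{\mathbf{r}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{A Subquadratic Orthogonal Eigenbasis Algorithm for Johnson Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $1\le k\le n/2$ and $N=\binom nk$. We give an exact algorithm that lists the nonzero entries of an orthogonal integer eigenbasis of the Johnson graph $J(n,k)$ in time $O(N^{1.85})$, with arithmetic at unit cost. This improves the $O(k^2N^2)$ algorithm of Abascal et al., whose basis we show to have at least $N^2/(k+1)^2$ nonzero entries. Our runtime is also $O\bigl(kN(2\log_2(4n/k))^k\bigr)$, which is $N^{1+o(1)}$ when $k=o(n)$. No eigenbasis is this sparse when $k/n$ stays bounded away from zero. With unlimited processors, both the basis and the projections of a vector onto all eigenspaces can be computed in time $O(\log N)$.
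\end{abstract}

\section{Introduction}
Two $k$-subsets of $[n]=\{1,\dots,n\}$ are adjacent in the Johnson graph $J(n,k)$ when one arises from the other by exchanging a single element. Since complementation identifies $J(n,k)$ with $J(n,n-k)$, we assume throughout that $1\le k\le n/2$, and we write $N=\binom nk$. We show that $J(n,k)$ has an orthogonal eigenbasis with far fewer than $N^2$ nonzero entries, and that these entries can be listed quickly. The eigenspaces in question underlie Delsarte's theory of constant weight codes \cite{delsarte} and Diaconis's spectral analysis of data on subsets \cite{diaconis}.

Earlier work is built around the Gelfand--Tsetlin basis. Srinivasan \cite{srinivasan} constructs it recursively and Filmus \cite{filmus} gives a closed formula for it. Abascal, Bah, Banuelos, Uminsky and Vasquez \cite{abascal} generate it in serial time $O(k^2N^2)$ and parallel time $O(n)$, and they also obtain the eigenspace projections in parallel time $O(n)$. For a single given vector, Maslen, Orrison and Rockmore \cite{mor} compute the projections with $O(k^2N)$ operations, and Iglesias and Natale \cite{iglesias} compute the Gelfand--Tsetlin coordinates with $O(nN)$ operations. Applying the latter transform $N$ times yields the whole basis in $O(nN^2)$ operations. No implementation can do much better with this basis, because it has at least $N^2/(k+1)^2$ nonzero entries (Theorem~\ref{thm:gt}). The Frankl--Graham eigenbasis \cite[Section 2]{filmus} is sparse, but it is not orthogonal.

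We therefore change the basis. Every binary tree on $[n]$ determines an orthogonal eigenbasis by Clebsch--Gordan coupling. This construction is classical. See Dunkl \cite{dunkl} for its relation to Hahn polynomials, Scarabotti \cite{scarabotti} for the tree method, and \cite{wills} and \cite[Section 7.4]{su2} for general and balanced trees in quantum computation. For $k=1$ a balanced tree gives the Haar basis, whose optimal sparsity was established by Cheon and Shader \cite{cheon}. Our contributions are the sparsity bounds for general $k$, an algorithm that spends no time on zero entries, and the accompanying lower bounds.

Our main result, Theorem~\ref{thm:main}, is that the nonzero entries of an orthogonal integer eigenbasis of $J(n,k)$ can be listed in time
\[
O\Bigl(\min\Bigl\{\,kN\bigl(2\log_2(4n/k)\bigr)^k,\ \ k^2N^{\beta}\Bigr\}\Bigr),
\qquad \beta=\log_{16}168<1.8481,
\]
with an absolute implied constant. The runtime is thus $O(N^{1.85})$ for all $n$ and $k$, it is $N^{1+o(1)}$ for $k=o(n)$, and it is $O(N\log^k n)$ for fixed $k$. We know of no earlier subquadratic bound for general $k$. The condition $k=o(n)$ is also necessary for listing an eigenbasis in time $N^{1+o(1)}$ (Corollary~\ref{cor:iff}). Finally, we lower both parallel runtimes of \cite{abascal} from $O(n)$ to $O(\log N)=O(k\log(n/k))$. This is optimal when a thread can start only one other thread per step.

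As in \cite{abascal}, exact arithmetic has unit cost. The integers used to generate the basis have $O(k\log n)$ bits, so counting bit operations would cost a further factor polynomial in $\log N$. All vectors are real and $\log$ means $\log_2$. We often use $N\ge n$ and $2^k\le(n/k)^k\le N\le(en/k)^k$.

\section{Orthogonal Bases from Binary Trees}
For $0\le d\le k$, let $M_d$ be the eigenspace of $J(n,k)$ for the eigenvalue $(k-d)(n-k-d)-d$. The material of this section is known in other normalizations. We include proofs because we will need to know exactly which entries vanish.

\begin{definition}
A \emph{tree on $[n]$} is a rooted binary tree whose nodes are subsets of $[n]$. The root is $[n]$, the leaves are the singletons, and each internal node $u$ is the disjoint union of its left child $u'$ and its right child $u''$.
\end{definition}

\begin{definition}
A \emph{labeling} $\rr$ assigns an integer $r_u\ge0$ to each internal node $u$. For any node $u$, put
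\[
d_u=\sum_{\text{internal }v\subseteq u}r_v,\qquad a_u=|u|-2d_u .
\]
The \emph{degree} of $\rr$ is $d_{[n]}$. The labeling is \emph{admissible} if $r_u\le\min(a_{u'},a_{u''})$ at every internal node.
\end{definition}

\begin{definition}
Given $S\subseteq[n]$, put $p_u=|S\cap u|-d_u$. We call $\rr$ \emph{compatible} with $S$ if $0\le p_u\le a_u$ at every node.
\end{definition}

With $x^{\underline i}=x(x-1)\cdots(x-i+1)$, define
\[
Q_r(p,q;a,b)=\sum_{i+j=r}(-1)^i\binom pi\binom qj(a-i)^{\underline j}\,(b-j)^{\underline i}.
\]
In particular $Q_0=1$ and $Q_1=aq-bp$. For an admissible labeling $\rr$, set
\begin{equation}\label{eq:entry}
e_\rr(S)=\prod_{\text{internal }u}Q_{r_u}(p_{u'},p_{u''};a_{u'},a_{u''})
\end{equation}
if $\rr$ is compatible with $S$, and set $e_\rr(S)=0$ otherwise.

\begin{theorem}\label{thm:basis}
Fix a tree on $[n]$. As $\rr$ ranges over the admissible labelings of degree at most $k$, the restrictions of the $e_\rr$ to $k$-sets form an orthogonal eigenbasis of $J(n,k)$. Those of degree $d$ lie in $M_d$.
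\end{theorem}

We call this the \emph{basis of the tree}. Its entries are integers. When $|S|=k$, each factor in \eqref{eq:entry} satisfies $|Q_r|\le\binom{p+q}{r}n^r\le(kn)^r$, so $|e_\rr(S)|\le(kn)^k$.

\subsection{Example for $J(4,2)$}
Split $[4]$ into $\{1,2\}$ and $\{3,4\}$, and write a labeling as $(r_{\{1,2\}},r_{\{3,4\}},r_{[4]})$. Six labelings are admissible. Table~\ref{tab:four} shows the resulting eigenvectors, with sets written as bit strings. Formula \eqref{eq:entry} applies to sets of any size, and the last column counts its nonzero values on sets of sizes $0,\dots,4$. We will need these counts in Section~\ref{sec:uniform}.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|rrrrrr|c}
$\rr$ & degree & 1100 & 1010 & 1001 & 0110 & 0101 & 0011 & nonzero values\\ \hline
$(0,0,0)$ & 0 & $1$ & $1$ & $1$ & $1$ & $1$ & $1$ & $1,4,6,4,1$\\
$(1,0,0)$ & 1 & $0$ & $-1$ & $-1$ & $1$ & $1$ & $0$ & $0,2,4,2,0$\\
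$(0,1,0)$ & 1 & $0$ & $-1$ & $1$ & $-1$ & $1$ & $0$ & $0,2,4,2,0$\\
$(0,0,1)$ & 1 & $-4$ & $0$ & $0$ & $0$ & $0$ & $4$ & $0,4,2,4,0$\\
$(1,1,0)$ & 2 & $0$ & $1$ & $-1$ & $-1$ & $1$ & $0$ & $0,0,4,0,0$\\
$(0,0,2)$ & 2 & $2$ & $-1$ & $-1$ & $-1$ & $-1$ & $2$ & $0,0,6,0,0$
\end{tabular}
\caption{The basis of the balanced tree on four points.}
\label{tab:four}
\end{table}

\subsection{Harmonic Chains}
Let $X$ be a set of size $m$. On functions of subsets of $X$, define the adjoint operators
\[
(Uf)(S)=\sum_{x\in S}f(S\setminus\{x\}),\qquad (Df)(S)=\sum_{x\in X\setminus S}f(S\cup\{x\}).
\]
On functions supported on $w$-sets we have $UD=A+w$ and $DU=A+m-w$, where $A$ is the adjacency operator of $J(m,w)$.

\begin{definition}
A \emph{harmonic} of degree $d\le m/2$ is a nonzero function $h$, supported on $d$-sets, with $Dh=0$. Its \emph{width} is $a=m-2d$. We write $h^{[p]}=U^ph/p!$ for $p\ge0$ and $h^{[p]}=0$ for $p<0$. The \emph{chain} of $h$ is $h^{[0]},\dots,h^{[a]}$.
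\end{definition}

\begin{lemma}\label{lem:chain}
We have $Dh^{[p]}=(a-p+1)h^{[p-1]}$, and $h^{[p]}\ne0$ exactly when $0\le p\le a$. In that range, with $w=d+p$, the function $h^{[p]}$ is an eigenvector of $J(m,w)$ with eigenvalue $(w-d)(m-w-d)-d$. Chains of different degrees are orthogonal.
\end{lemma}
\begin{proof}
The first identity holds for $p\le0$. For $p\ge1$, induction gives
\[
pDh^{[p]}=DUh^{[p-1]}=\bigl((p-1)(a-p+2)+a-2p+2\bigr)h^{[p-1]}=p(a-p+1)h^{[p-1]}.
\]
By adjointness, $p\|h^{[p]}\|^2=(a-p+1)\|h^{[p-1]}\|^2$, and so $\|h^{[p]}\|^2=\binom ap\|h\|^2$. The eigenvalue follows from $UDh^{[p]}=p(a-p+1)h^{[p]}$. It is strictly decreasing in $d$ for $0\le d\le\min(w,m-w)$, which gives the last claim.
\end{proof}

If $X$ is the disjoint union of $X'$ and $X''$, we write $(g\otimes h)(S)=g(S\cap X')\,h(S\cap X'')$.

\begin{lemma}\label{lem:couple}
Let $g$ and $h$ be harmonics on $X'$ and $X''$ with widths $a$ and $b$. For $0\le r\le\min(a,b)$, the function
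\[
f_r=\sum_{i+j=r}(-1)^i(a-i)^{\underline j}\,(b-j)^{\underline i}\;g^{[i]}\otimes h^{[j]}
\]
is a harmonic on $X$ of width $a+b-2r$, and for $t\ge0$,
\begin{equation}\label{eq:lift}
f_r^{[t]}=\sum_{p+q=r+t}Q_r(p,q;a,b)\;g^{[p]}\otimes h^{[q]}.
\end{equation}
The chains of the $f_r$ together form an orthogonal basis of the span of all $g^{[p]}\otimes h^{[q]}$.
\end{lemma}
\begin{proof}
The terms of $f_r$ are nonzero and have disjoint supports, so $f_r\neq0$. The operators on $X$ split as $D\otimes1+1\otimes D$ and $U\otimes1+1\otimes U$. For $i+j=r-1$, the two contributions to the coefficient of $g^{[i]}\otimes h^{[j]}$ in $Df_r$ are $\pm(a-i)^{\underline{j+1}}(b-j)^{\underline{i+1}}$, with opposite signs. Hence $Df_r=0$. Expanding $U^t/t!$ by the binomial theorem and using $U^sg^{[i]}/s!=\binom{i+s}{i}g^{[i+s]}$ gives \eqref{eq:lift}. The chains are orthogonal by Lemma~\ref{lem:chain}. They contain $\sum_r(a+b-2r+1)=(a+1)(b+1)$ vectors, which is the dimension of the span.
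\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Given an admissible labeling, we define a harmonic $h_u$ of degree $d_u$ on each node $u$. At a leaf it is the indicator of the empty set. At an internal node it is the function $f_{r_u}$ built from $h_{u'}$ and $h_{u''}$. By Lemma~\ref{lem:couple} and induction, the chains of $h_u$, taken over all admissible labelings of the subtree at $u$, form an orthogonal basis for the functions of subsets of $u$.

Lemma~\ref{lem:chain}, equation \eqref{eq:lift} and induction also give $e_\rr(S)=h_{[n]}^{[|S|-d]}(S)$, where $d$ is the degree of $\rr$. Since $k\le n/2$, the chain of $h_{[n]}$ has a member supported on $k$-sets exactly when $d\le k$. That member lies in $M_d$ by Lemma~\ref{lem:chain}.
\end{proof}

\section{Our Algorithm}
We use the \emph{dyadic tree}, in which an interval of length $m\ge2$ is split after its first $2^{\lceil\log m\rceil-1}$ elements. Let $Z$ be the total number of nonzero entries in its basis.

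The \emph{level} of a node $u$ is $\lceil\log|u|\rceil$. Levels increase strictly toward the root. Cut $[n]$ into consecutive blocks of length $2^j$, the last of which may be shorter. By induction from the root, a node of level above $j$ begins at a block boundary and is split at one. The maximal nodes of level at most $j$ are therefore exactly these blocks. It follows that each level has at most two node sizes, and that $\lceil n/2^j\rceil-1$ nodes have level above $j$.

The algorithm treats each $k$-set $S$ separately and finds the labelings with $e_\rr(S)\ne0$.

\begin{definition}
Let $0\le p\le a$ and $0\le q\le b$. An integer $r$ is \emph{allowed} for $(p,q;a,b)$ if
\[
0\le r\le\min(a,\ b,\ p+q,\ a+b-p-q)\qquad\text{and}\qquad Q_r(p,q;a,b)\ne0 .
\]
It is allowed at a node $u$ if it is allowed for $(p_{u'},p_{u''};a_{u'},a_{u''})$.
\end{definition}

The label $0$ is always allowed. We tabulate the allowed labels in increasing order, together with the values $Q_r$, for every node size and all $d_{u'},d_{u''},p,q\le k$. This table has $O(k^4\log n)$ cells and takes $O(k^7\log n)$ operations to fill.

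The \emph{skeleton} of $S$ consists of the nodes that meet $S$. It has $k$ leaves and $k-1$ \emph{junctions}, which are nodes whose two children both meet $S$. Its remaining nodes are \emph{plain}. List the skeleton in postorder as $u_1,\dots,u_\ell$. With $j=\lceil\log(n/k)\rceil$, fewer than $k$ nodes have level above $j$, and every level contains at most $k$ skeleton nodes. Thus
\begin{equation}\label{eq:skeleton}
\ell\le k(j+2)=O(\log N).
\end{equation}
Let $\operatorname{next}(i)$ be the first index after $i$ whose node is not plain, or $\ell+1$ if there is none.

The skeleton is found in time $O(\ell)$ by a left-to-right traversal that enters a child only if it contains the first element of $S$ not yet reached. The traversal records the numbers $|S\cap u|$, and a backward pass gives $\operatorname{next}$. We name an internal node by its postorder position among all $n-1$ internal nodes. This name can be computed on the way down, since the subtree at $u$ has $|u|-1$ internal nodes.

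For each $S$ we call \textproc{Search}$(1,\emptyset,\emptyset,1)$. The stack holds $d_v$ for every processed node $v$ whose parent is unprocessed. The stack and the list of positive labels are linked lists whose cells are never changed, so passing them to a call takes constant time.

\begin{algorithm}[H]
\caption{List the nonzero entries at the vertex $S$.}\label{alg:search}
\begin{algorithmic}[1]
\Procedure{Search}{$i,\mathit{stack},\mathit{labels},\mathit{value}$}
\If{$i=\ell+1$}
  \State \Call{Print}{$\mathit{labels},S,\mathit{value}$}
\ElsIf{$u_i$ is a leaf}
  \State \Call{Search}{$i+1,\ \operatorname{push}(\mathit{stack},0),\ \mathit{labels},\ \mathit{value}$}
\ElsIf{$u_i$ is plain and the top of $\mathit{stack}$ equals $|S\cap u_i|$}
  \State \Call{Search}{$\operatorname{next}(i),\ \mathit{stack},\ \mathit{labels},\ \mathit{value}$}\label{line:skip}
\Else
  \State pop the degrees $d'',d'$ of the children of $u_i$, using $0$ for a child that misses $S$
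  \For{each $r$ allowed at $u_i$, in increasing order}
    \State $\mathit{new}\gets\mathit{labels}$, with $(u_i,r)$ appended if $r>0$
    \State \Call{Search}{$i+1,\ \operatorname{push}(\mathit{stack},d'+d''+r),\ \mathit{new},\ \mathit{value}\cdot Q_r$}
  \EndFor
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}
\begin{lemma}\label{lem:allowed}
Fix any tree and a $k$-set $S$. A labeling is admissible, has degree at most $k$ and satisfies $e_\rr(S)\ne0$ if and only if, proceeding from the leaves to the root, each of its labels is allowed.
\end{lemma}
\begin{proof}
The condition $0\le p_u\le a_u$ always holds at a leaf. At an internal node with data $(p,q;a,b)$ and label $r$, we have $p_u=p+q-r$ and $a_u=a+b-2r$. The condition then reads $r\le\min(p+q,\,a+b-p-q)$. The other requirements on an allowed label express admissibility and the nonvanishing of a factor in \eqref{eq:entry}. Finally, $p_{[n]}\ge0$ says that the degree is at most $k$.
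\end{proof}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:search} prints each nonzero entry $e_\rr(S)$ exactly once, and nothing else. If there are $Z_S$ such entries, it takes time $O(kZ_S)$, including the construction of the skeleton.
\end{theorem}
\begin{proof}
At a node that misses $S$ we have $p=q=0$, so only the label $0$ is allowed. A plain node directly follows its skeleton child in postorder, so a run of consecutive plain nodes is an upward path. When line~\ref{line:skip} is executed, $p=q=0$ at $u_i$. The label $0$ is then forced along the rest of the run, and the stack does not change. At every other internal node of the skeleton, the procedure tries each allowed label once. Lemma~\ref{lem:allowed} and \eqref{eq:entry} now prove the first claim.

Since $0$ is always allowed, every branch of the recursion ends in a printed entry. Consider a call at a plain node that does not execute line~\ref{line:skip}. Suppose the left child meets $S$, the other case being symmetric. Then $1\le p\le a$, $q=0$ and $b=|u''|\ge1$. Hence $Q_1=-bp\ne0$, and both $0$ and $1$ are allowed. Such a call branches, so there are fewer than $Z_S$ of them.

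Along any one branch, the other calls are $k$ calls at leaves, $k-1$ calls at junctions, at most $2k-1$ calls that execute line~\ref{line:skip}, and one call that prints in time $O(k)$. The total time is therefore $O(kZ_S)$. The branch on which all labels are zero visits all $\ell$ nodes, so this bound also covers the construction of the skeleton.
\end{proof}

\section{Computational Complexity}
It remains to bound $Z$. Our first estimate is strongest when $k/n$ is small, and the second handles the middle layers.

\subsection{Nonzero Entries at a Vertex}
\begin{theorem}\label{thm:column}
For the dyadic tree, every $k$-set $S$ satisfies $Z_S\le\bigl(2\log(4n/k)\bigr)^k$.
\end{theorem}
\begin{proof}
Put $L=\log(n/k)\ge1$, $j=\lceil L\rceil$ and $\mu=2^{L-j}\in(\frac12,1]$. Call an internal node \emph{high} if its level exceeds $j$, and \emph{low} otherwise. There are $K<\mu k$ high nodes, and each point lies in at most $j$ low nodes.

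Let $\rr$ be compatible with $S$. Working upward from the leaves, give each internal node $u$ exactly $r_u$ elements of $S\cap u$ that have not been given out before. This is possible because the number still available is $|S\cap u|-(d_u-r_u)\ge r_u$.

Suppose that $t$ elements of $S$ are not given to low nodes. The low labels are determined by the other $k-t$ elements and the nodes that receive them, which leaves at most $\binom ktj^{k-t}$ possibilities. The high labels sum to at most $t$, which leaves at most $\binom{K+t}{t}\le2^{K+t}$ possibilities. Hence
\[
Z_S\le\sum_{t=0}^k\binom ktj^{k-t}2^{K+t}=2^K(j+2)^k\le\bigl(2^\mu(j+2)\bigr)^k .
\]
By convexity, $j-L=\log(1/\mu)\le2(1-\mu)$. Since $(L+2)\ln2>2$, we get
\[
j+2\le(L+2)\bigl(1+(1-\mu)\ln2\bigr)\le(L+2)\,2^{1-\mu}.
\]
So $2^\mu(j+2)\le2(L+2)=2\log(4n/k)$.
\end{proof}

\subsection{A Bound for All $k$}\label{sec:uniform}
Let $\alpha=k/n$ and $H=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. We use the standard estimate
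\begin{equation}\label{eq:entropy}
N\le2^{nH}\le\sqrt{8k}\,N
\end{equation}
from \cite[Chapter 10, Lemma 7]{ms}, and Pinsker's inequality $H\le1-(1-2\alpha)^2/(2\ln2)$.

\begin{theorem}\label{thm:uniform}
With $\beta=\log_{16}168$, the dyadic tree satisfies $Z\le64\cdot2^{\beta nH}=O(kN^\beta)$.
\end{theorem}
\begin{proof}
The last equality follows from \eqref{eq:entropy}. To prove the inequality, first suppose that $s=n/k\ge6$. Then
\[
2^{nH/k}=s\Bigl(1+\frac1{s-1}\Bigr)^{s-1}\ge(6/5)^5s>2.48\,s .
\]
We also have $2\log(4s)\le(2.48s)^{0.84}$. Indeed, at $s=6$ the left side is below $9.2$ and the right side is above $9.6$, and $\log(4s)/s^{0.84}$ decreases for $s\ge6$. Theorem~\ref{thm:column} gives $Z\le N\,2^{0.84nH}\le2^{1.84nH}$, which suffices because $\beta>1.84$.

Now suppose that $\frac16\le\alpha\le\frac12$. For a harmonic $h$ of degree $d$ and width $a$, define
\[
\rho_h(x)=\sum_{p=0}^ax^{d+p},\qquad \sigma_h(x)=\sum_{p=0}^a\bigl|\supp h^{[p]}\bigr|\,x^{d+p}.
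\]
Cut $[n]$ into consecutive blocks of length $4$, the last possibly shorter. These blocks are nodes of the tree. Fix admissible labels inside them, and let $h_1,\dots,h_m$ be the resulting harmonics.

By repeated use of Lemma~\ref{lem:couple}, the basis vectors whose labelings extend this choice span the same space as those nonzero products $h_1^{[p_1]}\otimes\cdots\otimes h_m^{[p_m]}$ that are supported on $k$-sets. The number of these basis vectors is therefore the coefficient of $x^k$ in $\prod_i\rho_{h_i}(x)$. Each is supported in the union of the supports of the products, and the size of this union is the coefficient of $x^k$ in $\prod_i\sigma_{h_i}(x)$. For $x>0$, each coefficient is at most $x^{-k}$ times the value of its polynomial at $x$. Summing over the labels inside the blocks gives
\[
Z\le x^{-2k}\prod_{\text{blocks}}\ \sum_h\rho_h(x)\sigma_h(x),
\]
where $h$ runs over the harmonics given by the admissible labelings of the block.

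For $x\le1$, a short block contributes at most $8\cdot8$. By Table~\ref{tab:four}, a full block contributes
\[
F(x)=(1+x+x^2+x^3+x^4)(1+x)^4+(x+x^2+x^3)(8x+10x^2+8x^3)+10x^4\ \ge\ 1 .
\]
Take $x=\alpha/(1-\alpha)$, so that $(1+x)^nx^{-k}=2^{nH}$. With $\theta=F(x)/(1+x)^8$ we obtain
\begin{equation}\label{eq:theta}
Z\le64\cdot2^{2nH}\,\theta^{n/4}.
\end{equation}
Put $z=x/(1+x)^2=\alpha(1-\alpha)$ and $y=1-4z=(1-2\alpha)^2$. Then
\[
\theta=(1-3z+z^2)+(z-z^2)(8z-6z^2)+10z^4=\frac{21+y+9y^2-y^3+2y^4}{32}.
\]
Since $0\le y\le\frac49$, the numerator is at most $21+5y$. Let $\varepsilon=2-\beta$, so that $16^{-\varepsilon}=\frac{21}{32}$ and $2\varepsilon>0.3>\frac5{21}$. Pinsker's inequality gives
\[
\theta\le\tfrac{21}{32}\,e^{2\varepsilon y}=16^{-\varepsilon(1-y/(2\ln2))}\le16^{-\varepsilon H}.
\]
Substituting this into \eqref{eq:theta} completes the proof.
\end{proof}

\subsection{Runtime of Generation}
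\begin{theorem}\label{thm:main}
For $1\le k\le n/2$, the nonzero entries of an orthogonal integer eigenbasis of $J(n,k)$ can be listed, grouped by eigenvector, in time
\[
O(kZ)=O\Bigl(\min\Bigl\{\,kN\bigl(2\log(4n/k)\bigr)^k,\ \ k^2N^\beta\Bigr\}\Bigr).
\]
In particular, the time is $O(N^{1.85})$.
\end{theorem}
\begin{proof}
Enumerating the $k$-sets takes time $O(kN)$, and the searches take time $O(kZ)$ by Theorem~\ref{thm:correct}. Theorem~\ref{thm:lower}(a) below, whose proof does not use the algorithm, gives $2^kN\le(k+1)Z$. The $O(k^7\log n)$ cost of the table is therefore also $O(kZ)$. A printed labeling consists of at most $2k$ integers in $[n]$, so a radix sort groups the entries in time $O(k(Z+n))=O(kZ)$. The displayed bound follows from Theorems~\ref{thm:column} and~\ref{thm:uniform}. For the last claim, use $k\le\log N$ and $\beta<1.85$.
\end{proof}

\subsection{Comparison with the Gelfand--Tsetlin Basis}
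The basis generated in \cite{abascal} is that of Filmus. Up to scalars, it is the unique basis of common eigenvectors of the Young--Jucys--Murphy elements \cite[Section 9.2]{fm}. Equivalently, it diagonalizes the operators $C_2,\dots,C_n$, where $C_t$ is the sum of all transpositions of $[t]$.

Consider the \emph{comb}, the tree in which $[t]$ has children $[t-1]$ and $\{t\}$ for $2\le t\le n$. On $w$-subsets of $[t]$ we have $C_t=A+\binom t2-w(t-w)$. By Lemma~\ref{lem:chain}, $C_t$ acts on an entire chain of degree $d$ on $[t]$ as the scalar $\binom t2-d(t-d+1)$. Each basis vector of the comb is a sum of products $h_{[t]}^{[p]}\otimes g$ with one fixed harmonic $h_{[t]}$, so it is an eigenvector of every $C_t$. The basis of the comb is thus the Gelfand--Tsetlin basis, as in \cite[Theorem 1.3]{srinivasan}.

\begin{theorem}\label{thm:gt}
The Gelfand--Tsetlin basis of $J(n,k)$ has at least $N^2/(k+1)^2$ nonzero entries.
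\end{theorem}
\begin{proof}
For $k$-sets $B$ and $S$, put
\[
\xi_t=|S\cap[t]|-|B\cap[t]|,\qquad \eta_t=t-|S\cap[t]|-|B\cap[t]| .
\]
Suppose that $\xi_t,\eta_t\ge0$ for all $t$, which forces $1\notin B$. Label the node $[t]$ of the comb by $1$ if $t\in B$, and by $0$ otherwise. Then $p_{[t]}=\xi_t$ and $a_{[t]}=\xi_t+\eta_t$, so the labeling is compatible with $S$. It is admissible because $a_{[t-1]}=a_{[t]}+1\ge1$ for $t\in B$. For such $t$, the factor $Q_1$ equals $\eta_t+1$ if $t\in S$ and $-(\xi_t+1)$ if $t\notin S$. The pair $(B,S)$ therefore gives a nonzero entry.

Choose $B$ and $S$ independently and uniformly, and condition on their symmetric difference, of size $2s$. On this set $\xi$ takes $s$ steps up and $s$ steps down. On its complement $\eta$ takes $n-k-s$ steps up and $k-s$ steps down. The two orders of steps are independent and uniform. By the ballot theorem, a random order of $\lambda$ steps up and $\nu\le\lambda$ steps down stays nonnegative with probability $1-\nu/(\lambda+1)\ge1/(\nu+1)$. Both walks stay nonnegative with probability at least $(k+1)^{-2}$.
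\end{proof}

\subsection{Comparison with Other Trees}
Since $2\log(4n/k)\le6\log(n/k)$, the next result shows that the dyadic tree is the best tree up to a factor $2^{O(k)}$. For fixed $k$ this factor is a constant.

\begin{theorem}\label{thm:trees}
The basis of any tree on $[n]$ has at least $N\bigl(\frac1{25}\log(n/k)\bigr)^k$ nonzero entries.
\end{theorem}
\begin{proof}
If $n<4k$ the bound is below $N$, so assume that $m=\lfloor n/(2k)\rfloor\ge2$. Start with all points unmarked. For $i=1,\dots,k$, choose a minimal node $t_i$ with at least $m$ unmarked points, let $P_i$ be the set of these points, and mark them. Minimality gives $m\le|P_i|\le2m-2$, so enough points remain at every step.

For each $i$, choose a point $x_i\in P_i$ and a node $v_i\ni x_i$ whose two children both meet $P_i$. The nodes whose children both meet $P_i$ are the internal nodes of an induced binary tree with leaf set $P_i$. The number of choices for $(x_i,v_i)$ is the sum of the depths of its leaves, which is at least $m\log m$.

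We have $v_i\subseteq t_i$, so $v_i$ misses $P_l$ for $l>i$. For $l<i$, the node $t_l$ misses $P_i$ and cannot contain $v_i$, so it is disjoint from $v_i$ or lies in a child of $v_i$. In particular, no node is a candidate for two different indices. Label the nodes $v_i$ by $1$ and all other nodes by $0$, and let $S=\{x_1,\dots,x_k\}$. Different choices give different pairs $(\rr,S)$.

Let $c$ be a child of $v_i$. For $l\ne i$, the previous paragraph shows that $c$ either contains all of $P_l$ and $v_l$, or misses $P_l$ and does not contain $v_l$. Hence $p_c=1$ if $x_i\in c$, and $p_c=0$ otherwise. Since every $|P_l|\ge2$, we also have $a_c\ge|P_i\cap c|\ge1$. So the label $1$ is allowed at $v_i$, and Lemma~\ref{lem:allowed} gives $e_\rr(S)\ne0$.

There are thus at least $(m\log m)^k$ nonzero entries. The claim follows from $m\ge n/(3k)$, $m^3\ge n/k$, $N\le(en/k)^k$ and $9e<25$.
\end{proof}

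\subsection{Comparison with Arbitrary Eigenbases}
Part (a) of the next theorem rests on the bound of Frankl and Pach for null designs \cite{fp}. Part (b) uses the covering argument of Hansel \cite{hansel} and of Katona and Szemer\'edi \cite{ks}. For $k=1$ the exact minimum is in \cite{cheon}.

\begin{theorem}\label{thm:lower}
\textup{(a)} Every eigenbasis of $J(n,k)$ has at least $2^kN/(k+1)$ nonzero entries.

\textup{(b)} Every real orthogonal eigenbasis of $J(n,k)$ has at least $N\log(n-k+1)$ nonzero entries.
\end{theorem}
\begin{proof}
(a) Since $A+k=UD$, the space $M_k$ is the kernel of $D$ on $k$-sets. Its dimension is at least $\binom nk-\binom n{k-1}\ge N/(k+1)$, and every eigenbasis contains a basis of it. If $f\in M_k$, then $D^sf=0$ for all $s\ge1$. As a function on $\{0,1\}^n$, it is therefore orthogonal to all polynomials of degree below $k$.

We claim that a nonzero $f$ orthogonal to all polynomials of degree below $t$ has at least $2^t$ nonzero values. This is clear for $t=0$. For $t\ge1$ the values of $f$ sum to zero, so its support contains two points, which differ in some coordinate $i$. The functions $x_if$ and $(1-x_i)f$ are nonzero, have disjoint supports, and are orthogonal to all polynomials of degree below $t-1$. The claim follows by induction, and $t=k$ gives (a).

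(b) Let $P$ be the orthogonal projection onto $M_k$. It commutes with permutations of $[n]$, so $P(S,S)$ is a positive constant and $P(S,T)$ is constant on adjacent pairs. The diagonal of $AP=-kP$ shows that the second constant is negative. Now $P=\sum_vvv^{T}/\|v\|^2$, summed over the basis vectors in $M_k$. So for any adjacent $S$ and $T$, some basis vector has opposite signs at $S$ and $T$.

Let $c(S)$ be the number of basis vectors that are nonzero at $S$. Assign an independent uniform sign to each basis vector. With probability $2^{-c(S)}$, all nonzero entries at $S$ have their assigned signs, and these events are disjoint for adjacent vertices. The $n-k+1$ vertices containing a fixed $(k-1)$-set form a clique, on which $\sum2^{-c(S)}\le1$. By convexity, the average of $c$ on this clique is at least $\log(n-k+1)$. Every vertex lies in exactly $k$ such cliques, so averaging over them proves (b).
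\end{proof}

\begin{corollary}\label{cor:iff}
Along a sequence of pairs with $1\le k\le n/2$ and $n\to\infty$, the nonzero entries of an orthogonal eigenbasis of $J(n,k)$ can be listed in time $N^{1+o(1)}$ if and only if $k/n\to0$.
\end{corollary}
\begin{proof}
If $k/n\to0$, the logarithm of $k(2\log(4n/k))^k$ is $o(k\log(n/k))=o(\log N)$, and Theorem~\ref{thm:main} applies. If $k\ge\delta n$ along a subsequence, for some $\delta>0$, then $2^k\ge N^\delta$ there. By Theorem~\ref{thm:lower}(a), the output has size at least $N^{1+\delta-o(1)}$.
\end{proof}

Two gaps remain. Taking $k=\lfloor n/2\rfloor$ in Theorem~\ref{thm:lower}(a), we see that the best exponent valid for all $k$ lies between $3/2$ and $\beta$, and we do not determine it. For fixed $k\ge2$, we have shown that $N\log^kn$ is the optimal order only among bases of trees.

\section{Parallelization}
We work in the thread model of \cite{abascal}. The computation starts with one thread, processors are unlimited, and a thread can start one new thread per step. Threads share memory and may read it concurrently. At most $t2^t$ operations can be performed in $t$ steps, so producing $N$ numbers takes time $\Omega(\log N)$. Both runtimes below are therefore optimal in this model.

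\begin{theorem}\label{thm:parallel}
The nonzero entries of the basis of Theorem~\ref{thm:main} can be generated in parallel time $O(\log N)$, with $O(kZ)$ operations in total.
\end{theorem}
\begin{proof}
The node sizes are found in time $O(\log n)$. To fill the table, use one thread for each term of each $Q_r$. Evaluating a term, adding the terms and collecting the allowed labels of a cell each take time $O(k)$. This phase takes time $O(k+\log n)=O(\log N)$.

Next we create a thread for each $k$-set. We choose its elements in increasing order, keeping only those choices that can be completed. Let $g_i\ge1$ be the gap between the $i$-th element and its predecessor, with the first gap measured from $0$. The thread that tries the gap $g$ starts the threads for $2g$ and $2g+1$, so $g$ is reached in time $O(1+\log g)$. Since $\sum g_i\le n$, concavity gives $\sum(1+\log g_i)\le k+k\log(n/k)=O(\log N)$. There are at most $kN$ partial choices in all.

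Each of these threads builds its skeleton and runs Algorithm~\ref{alg:search}, with every recursive call placed on a new thread. The call for the label $r$ starts within $O(r+1)$ steps of its parent. A branch contains at most $\ell+1$ calls, and its labels sum to at most $k$. By \eqref{eq:skeleton}, it finishes in time $O(\ell+k)=O(\log N)$. The operation count is the same as in Theorem~\ref{thm:main}.
\end{proof}

\begin{theorem}
Given unit-time access to the values of a function $f$ on the vertices of $J(n,k)$, its projections onto $M_0,\dots,M_k$ can be computed in parallel time $O(\log N)$ with $N^{O(1)}$ processors.
\end{theorem}
\begin{proof}
View a labeling as a nondecreasing sequence of at most $k$ node names, in which $u$ occurs $r_u$ times. Algorithm~\ref{alg:search} finds the names in this order. Encode both labelings and $k$-sets by their gaps, using a prefix-free code with $O(\log(g+2))$ bits for the gap $g$. By concavity, each encoding has $O(\log N)$ bits.

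In time $O(\log N)$ we can therefore clear an array with $N^{O(1)}$ cells and let the threads of Theorem~\ref{thm:parallel} store $e_\rr(S)$, $f(S)$ and the degree of $\rr$ in the cell indexed by $(\rr,S)$. The projection onto $M_d$ has entries
\[
f_d(S)=\sum_{\rr\text{ of degree }d}\frac{\langle f,e_\rr\rangle}{\langle e_\rr,e_\rr\rangle}\,e_\rr(S).
\]
The inner products are sums along the rows of the array, and the values $f_d(S)$ are sums along its columns. Each of these two rounds takes time $O(\log N)$ when the sums are evaluated by binary trees.
\end{proof}

\end{document}
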